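# The Sample Complexity of Learning Exponential Families from Truncated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample is *truncated* when only the points that fall in a survival set $S$ are recorded. Lee, Wibisono and Zampetakis [15] showed that a log-concave exponential family with $k$ polynomial sufficient statistics of degree $d$ can be learned to accuracy $\epsilon$ from $\widetilde O(k/\epsilon^2)$ truncated samples when the mass $\alpha$ of $S$ is constant. Their bound is superpolynomial in $1/\alpha$. Karatapanis, Kontonis and Tzamos [10] later obtained a polynomial dependence.

We determine the optimal dependence on $k$, $\alpha$ and $\epsilon$ jointly. With the other parameters of [15] fixed, the minimax sample complexity has order
$$\frac{k+\alpha^{-2}}{\epsilon^2}\quad(d=1),\qquad\qquad \frac{k\alpha^{-2}+\alpha^{-2d}}{\epsilon^2}\quad(d\ge2),$$
and it is attained in worst-case polynomial time. The bounds match up to constants for $\epsilon\le1/\mathrm{polylog}(k/\alpha)$, and up to logarithmic factors for all $\epsilon$ below a constant. We also find how the rate changes as the parameter approaches the boundary of the parameter set. The main tool is a dimension-free small-ball inequality for several polynomials at once.

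## 1 Introduction

Many data sets contain only the observations that passed some filter, and they do not record how many failed it. To estimate the whole population from such data, one must extrapolate from the survival set to a region that is never seen. Daskalakis, Gouleakis, Tzamos and Zampetakis [4] gave an efficient method for high-dimensional Gaussians, assuming a membership oracle for the set. Lee, Wibisono and Zampetakis [15] extended it to log-concave exponential families with polynomial sufficient statistics.

Both papers treat the survival mass $\alpha$ as a constant. Written out, the sample bound of [15] is $\widetilde O(k/\epsilon^2)\cdot\exp(O(\log^2(1/\alpha)))$. The algorithm of [10] is polynomial in $1/\alpha$. This leaves the question of how many samples truncation really costs.

The standard analysis uses the Carbery–Wright inequality, which implies that truncation shrinks the Fisher information by at most a factor of order $\alpha^{2d}$. This factor is sharp. So even an estimator whose truncated distribution has the parametric Kullback–Leibler error $k/n$ receives only the guarantee $k\alpha^{-2d}/\epsilon^2$ from that analysis. We show that only a few directions can lose this much information, and we give an algorithm that pays the full price only in those directions.

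### 1.1 Our Results

We observe samples from $p_{\theta^*}(x)\propto h(x)\exp(\theta^*\cdot T(x))$ conditioned on $x\in S$. As in [15], the covariance of $T$ is bounded above and below on a parameter set $\Theta$, the densities are log-concave, and $T$ has degree at most $d$. The proofs in [15] also need a ball of radius $1/\beta$ around $\theta^*$ to lie in $\Theta$. We allow $\beta=\infty$, which removes this requirement.

**Informal Theorem 1.1** (see Theorems 3.1 and 3.2). *Fix $d$ and the covariance bounds, and let $1\le\beta\le\infty$. Put*
$$R=\alpha^{-2d}+\min\{k,\beta^2\}\,\alpha^{-2(d-1)}+k\,\alpha^{-2\min\{1,d-1\}}.$$
*A polynomial-time algorithm estimates $\theta^*$ to Euclidean error $\epsilon$, with probability 99%, from $O(R/\epsilon^2)$ samples plus an additive term that is polylogarithmic in $1/\epsilon$. For small $\epsilon$, every estimator needs $\Omega(R/\epsilon^2)$ samples on some family in the class, even if it knows $S$.*

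The theorem has three consequences.

▷ For constant $\beta$, the coefficient of $k$ is at most $\alpha^{-2}$, whatever the degree. For linear statistics, truncation costs only a constant factor as long as $\alpha\ge k^{-1/2}$.

▷ With no interior condition, the rate is $(k\alpha^{-2(d-1)}+\alpha^{-2d})/\epsilon^2$. The interior condition therefore changes the worst-case rate exactly when $d\ge3$.

▷ The leading term has no logarithmic factors and does not involve the upper bound on the covariance. The bound of [15] is exponential in the condition number.

**Technical Contributions.** The first contribution is Theorem 3.3. Under a log-concave measure, one normalized polynomial of degree $d$ can be smaller than $t$ with probability $t^{1/d}$. We prove that $d+2$ orthonormal polynomials are all that small with probability $O(t^{1/(d-1)})$. If there are many more than $\beta^2$ of them and their small tilts stay log-concave, the bound approaches $O(t)$. This controls the whole spectrum of the truncated Fisher information.

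The second contribution is an estimator that can exploit this spectrum. Its error must be small in each direction separately, at sample sizes for which the quadratic remainder in the usual likelihood expansion is too large to ignore. We construct a reference distribution close to the data, and then invert the moment map by a power series whose terms are estimated without bias.

### 1.2 Related Work

The closest papers are [15] and [10]. The latter makes weaker assumptions on the family than we do and states its guarantee in Kullback–Leibler divergence. Zampetakis and Zhou [21] give a private estimator under assumptions like those of [15], for constant survival mass. Unknown survival sets of restricted complexity are studied in [14, 16, 20]. For Gaussians, Vári-Kakas and Wiedmer [20] also show that some polynomial dependence on $1/\alpha$ is necessary. We know of no earlier matching bounds in $k$ and $\alpha$ for the class of [15].

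Anti-concentration beyond the Carbery–Wright inequality [3] is studied by Glazer and Mikulincer [8] for one polynomial, and by Kosov and Zhukova [13] for nondegenerate polynomial maps. Our basic inequality assumes only a bound on the Gram matrix, so the image measure may be singular, and its exponent is sharp.

We use several known ideas.

- Localization with several constraints is due to Fradelizi and Guédon [6], following Lovász and Simonovits.
- Starting from the untruncated fit comes from [4, 15]. Using the value of the untruncated likelihood to keep the survival mass polynomial in $\alpha$ is, to our knowledge, due to [10].
- Our reweighting step is noise-contrastive estimation [9], analyzed by the classical Hellinger argument for likelihoods.
- Our trimming step adapts the outlier removal of Dunagan and Vempala [5].
- Evaluating Taylor terms on independent subsamples is a known method of bias reduction; see Koltchinskii and Li [12].

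## 2 Preliminaries

**Notation.** The letters $C,c$ denote positive constants that depend only on $d$ and may change between occurrences. We write $\|\cdot\|$ for Euclidean and operator norms, and $B(x,r)$ for a closed ball. Measures are identified with their densities, so $\|\sqrt p-\sqrt q\|_2$ is the Hellinger distance.

**Exponential Families and Truncation.** Let $p_\theta(x)=h(x)\exp(\theta\cdot T(x)-A(\theta))$, where $x\in\mathbb R^m$ and $\theta\in\mathbb R^k$. Then $\nabla A(\theta)=\mathbb E_{p_\theta}T$ and $\nabla^2A(\theta)=\mathrm{Cov}_{p_\theta}(T)$. For a distribution $p$, we write $p^S$ for $p$ conditioned on $S$.

**Log-Concave Measures.** Log-concavity is preserved by affine maps, restriction to convex sets, and weak limits. A log-concave measure has a log-concave density on the affine hull of its support [1]. It is *isotropic* if it has mean zero and identity covariance.

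**Fact 2.1** ([3, Theorems 7 and 8]). If $\pi$ is a log-concave probability measure and $F$ is a polynomial of degree at most $d$, nonzero in $L^2(\pi)$, then for $t>0$ and $p\ge2$,
$$\pi\big(|F|\le t\|F\|_{L^2(\pi)}\big)\le Ct^{1/d},\qquad \|F\|_{L^p(\pi)}\le Cp^d\|F\|_{L^2(\pi)}.$$

Suppose a probability measure $\omega$ satisfies $\omega\le a\pi$ with $a\ge e$. The second bound, used with exponent $p\log a$, gives
$$\|F\|_{L^p(\omega)}\le C(p\log a)^d\|F\|_{L^2(\pi)}.\tag{1}$$

**Fact 2.2.** Let $e^{-W}$ be an isotropic log-concave density on $\mathbb R^N$.

(a) With constants depending only on $N$, we have $|W|\le C_N$ on $B(0,c_N)$, and $e^{-W(x)}\le C_Ne^{-c_N\|x\|}$ everywhere (see [17, Section 5]).

(b) $e^{-W}\le C^N$ for an absolute constant $C$. This is the slicing theorem of Klartag and Lehec [11].

**Two Further Tools.**

**Fact 2.3** (see [2]). If $g$ is a univariate polynomial of degree at most $d$ and $1\le i\le d$, then $\{|g|\le t,\ |g^{(i)}|\ge a\}$ has length at most $C(t/a)^{1/i}$. This is the van der Corput sublevel estimate, applied on each interval of $\{|g^{(i)}|\ge a\}$.

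**Fact 2.4** ([18]; see also [19]). If $X_1,\dots,X_n\in\mathbb R^N$ are i.i.d. with $\mathbb EX_iX_i^\top=I$, then
$$\mathbb E\Big\|\frac1n\sum_iX_iX_i^\top-I\Big\|\le C(a+a^2),\qquad a^2=\frac{\log(2N)}{n}\,\mathbb E\max_i\|X_i\|^2 .$$

## 3 A Sample-Optimal Algorithm

**Problem Setup.** Let $\Theta$ be a closed convex set of natural parameters, and let $\theta^*\in\Theta$. Write $\mu=p_{\theta^*}$ and $\nu=\mu^S$, where $S$ is measurable and $\mu(S)\ge\alpha$. We receive independent samples from $\nu$. The assumptions are those of [15].

**Assumption A1.** $\lambda I\preceq\mathrm{Cov}_{p_\theta}(T)\preceq LI$ for all $\theta\in\Theta$.

**Assumption A2.** $p_\theta$ is log-concave for all $\theta\in\Theta$.

**Assumption A3.** Every coordinate of $T$ is a polynomial of degree at most $d$.

Let $\beta\in(0,\infty]$ satisfy $B(\theta^*,1/\beta)\subseteq\Theta$. The value $\beta=\infty$ is always admissible.

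The algorithm knows $d,\lambda,L,\alpha,\beta$, a number $D$, and a point of $\Theta$ within distance $D/\sqrt\lambda$ of $\theta^*$. It can evaluate $T$, test membership in $S$, project onto $\Theta$, and sample from $p_\theta$ for $\theta\in\Theta$. Running time counts these calls and real arithmetic operations.

**Main Result.** Put $\kappa=L/\lambda$, $b=\max\{1,\beta^2/\lambda\}$, and
$$R=\alpha^{-2d}+\min\{k,b\}\,\alpha^{-2(d-1)}+k\,\alpha^{-2\min\{1,d-1\}},\qquad \Lambda=\min\{b\alpha^{-2},\ \alpha^{-2(d-1)}\}.$$
Let $\ell=\log(3k\kappa/(\alpha\epsilon\sqrt\lambda))$. From now on, $\widetilde O$ hides a factor $C\ell^C$.

**Theorem 3.1 (Upper bound).** *Assume A1–A3 and let $0<\epsilon\le\lambda^{-1/2}$. There is an algorithm that*

- *uses at most $n=CR/(\lambda\epsilon^2)+\widetilde O(\kappa k\Lambda)$ truncated samples;*
- *makes at most $Cn\alpha^{-2}+\widetilde O(k(\kappa/\alpha)^C)$ membership queries;*
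- *always runs in time polynomial in $m,k,\kappa,1/\alpha,1/(\epsilon\sqrt\lambda)$ and $\log(2+D)$, for fixed $d$;*
- *returns $\widehat\theta$ with $\|\widehat\theta-\theta^*\|<\epsilon$ with probability at least $0.99$.*

**Theorem 3.2 (Lower bound).** *For every $d\ge1$ there are constants $\lambda,L$ with the following property. Let $k\ge1$, $0<\alpha\le1$, $1\le\beta<\infty$ and $0<\epsilon\le1/(4\beta)$. There is a family satisfying A1–A3 on $\Theta=B(0,2/\beta)$, and a set $S$ with $p_\theta(S)\ge\alpha$ for all $\theta\in\Theta$, such that any estimator that has error less than $\epsilon$ with probability $0.99$ for every $\theta^*\in B(0,1/\beta)$ needs $cR/\epsilon^2$ samples. This holds even if the estimator knows $S$.*

Since $k\Lambda\le bR$, the two theorems match up to logarithmic factors throughout the range of Theorem 3.2. They match up to constants when $\epsilon\le1/(\beta\ell^C)$. For $d\le2$, the order of $R$ does not depend on $\beta$, so the instances with $\beta=1$ suffice. For $d\ge3$ and $\beta=\infty$, use the instances with $\beta=\sqrt k$.

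The section is organized as follows.

- Section 3.1 bounds the information lost to truncation.
- Section 3.2 builds a distribution that we can sample and that is close to the data on part of $S$.
- Section 3.3 trims this part to make the statistics light-tailed.
- Section 3.4 solves the resulting local problem.
- Sections 3.5 and 3.6 prove the two theorems.

Until Section 3.6, and in the appendices, we replace $(T,\theta,\epsilon)$ by $(T/\sqrt\lambda,\sqrt\lambda\theta,\sqrt\lambda\epsilon)$. Thus $\lambda=1$, $L=\kappa$, $\epsilon\le1$, and $B(\theta^*,b^{-1/2})\subseteq\Theta$.

### 3.1 The Spectrum of the Truncated Covariance

**Theorem 3.3 (Small balls for several polynomials).** *Let $d\ge2$, $j\ge d+2$ and $1\le b\le\infty$. Let $\mu$ be a probability measure on $\mathbb R^m$, and let $P:\mathbb R^m\to\mathbb R^j$ be a polynomial map of degree at most $d$ with $\mathbb E_\mu PP^\top\succeq I$. Suppose that $e^{u\cdot P}\mu$ is log-concave whenever $\|u\|\le b^{-1/2}$. Then for all $t>0$,*
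$$\mu\big(\|P\|\le t\sqrt j\big)\le Ct+CE_j\,t^{1/(d-1)},\qquad E_j=\exp\big(-c(j/b)^{1/(2d)}\big).$$

The proof is in Appendix A. For $b=\infty$, the hypothesis on tilts says only that $\mu$ is log-concave. The exponent $1/(d-1)$ is then sharp for every $j$, as shown by the polynomials $x^{d-1}y_1,\dots,x^{d-1}y_j$ on a cube.

**Lemma 3.4 (Spectrum after truncation).** *Let $q$ be a probability density with $\int\min\{q,\nu\}\ge1/8$ and $\mathbb E_q\|T\|^2<\infty$. Let $\gamma_1\le\dots\le\gamma_k$ be the eigenvalues of $\mathrm{Cov}_q(T)$. Then:*

*(a) $\gamma_1\ge c\alpha^{2d}$.*

*(b) $\sum_j\gamma_j^{-1}\le CR$.*

*(c) $\gamma_j\ge4\tau$ for all $j\ge r$. Here the integer $r\ge1$ and the number $\tau\le1$ depend only on $d,\alpha,b$, and $r/\tau=\widetilde O(\Lambda)$.*

*Proof.* Let $P$ list the coordinates of $T-\mathbb E_qT$ along the first $j$ eigenvectors. Then $\mathbb E_q\|P\|^2\le j\gamma_j$, and $\mathbb E_\mu PP^\top\succeq\mathrm{Cov}_\mu(P)\succeq I$. By Markov's inequality, $q(\|P\|>4\sqrt{j\gamma_j})\le1/16$. The measure $\min\{q,\nu\}$ has mass at least $1/8$ and is at most $\mu/\alpha$. Hence
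$$\mu\big(\|P\|\le4\sqrt{j\gamma_j}\big)\ge\alpha/16.\tag{2}$$
Taking $j=1$ and using Fact 2.1 proves (a).

Suppose $d=1$. The law of $P$ under $\mu$ is log-concave, so its density is at most $C^j$ by Fact 2.2(b). A ball of radius $t\sqrt j$ in $\mathbb R^j$ has volume at most $(Ct)^j$. Thus (2) gives $\gamma_j\ge c\alpha^{2/j}$. Part (b) follows from
$$\sum_{j\le k}\alpha^{-2/j}\le\alpha^{-2}+\alpha^{-1}\log(e/\alpha)+e^2k.$$
For (c), take $r=\lceil\log(e/\alpha)\rceil$ and $\tau=c$.

Suppose $d\ge2$. If $\|u\|\le b^{-1/2}$, then $e^{u\cdot P}\mu$ is proportional to some $p_\theta$ with $\theta\in\Theta$, and so is log-concave. Theorem 3.3 and (2) give
$$\gamma_j^{-1}\le C\alpha^{-2}+C(E_j/\alpha)^{2(d-1)}\qquad(j\ge d+2).$$
We have $E_j\le1$ and $\sum_{j\le k}E_j\le C\min\{k,b\}$. Together with (a) for the first $d+1$ eigenvalues, this proves (b).

For (c), both $(r,\tau)=(d+2,\ c\alpha^{2(d-1)})$ and $(r,\tau)=(\lceil Cb\log^{2d}(e/\alpha)\rceil,\ c\alpha^2)$ are valid, the second when $b<\infty$. Choose the pair with the smaller ratio $r/\tau$. ∎

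### 3.2 A Reference Distribution Close to the Data

Let $\overline T$ be the mean of $T$ over $n_0=\lceil Ck\kappa\ell^{2d}\rceil$ samples. Let $\theta_0$ minimize $A(\theta)-\theta\cdot\overline T$ over $\Theta$ up to additive error $1/4$. Put
$$p_0=p_{\theta_0},\qquad \phi=(1,\,T-\overline T),\qquad M=\lceil4e^4\alpha^{-2}\rceil.$$
On $S$ we can write $\nu=Me^{w^*\cdot\phi}p_0$. Here $\Pi w^*=\theta^*-\theta_0$, where $\Pi:\mathbb R^{k+1}\to\mathbb R^k$ drops the first coordinate.

**Lemma 3.5 (Untruncated fit).** *With probability at least $0.998$, the point $\theta_0$ is found in polynomial time and the following hold.*

*(a) $\|w^*\|\le C\ell$ and $\nu(w^*\cdot\phi\le-\log4)\ge1/2$.*

*(b) Let $K=C\sqrt\kappa\,\ell^d$. Every probability measure $\omega$ with $\omega\le5M\mu$ or $\omega\le5Mp_0$ satisfies*
$$\|v\cdot\phi\|_{L^p(\omega)}\le Kp^d\|v\|\qquad(v\in\mathbb R^{k+1},\ p\ge2).\tag{3}$$

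Next take fresh samples $x_1,\dots,x_{n_1}\sim\nu$ and $z_1,\dots,z_{Mn_1}\sim p_0$. Let $\sigma_w=1/(1+e^{-w\cdot\phi})$, and consider the convex loss
$$\mathcal L(w)=-\sum_i\log\sigma_w(x_i)-\sum_{i:\,z_i\in S}\log(1-\sigma_w(z_i)).$$
From an approximate minimizer $\widehat w$, define
$$S_0=S\cap\{\widehat w\cdot\phi\le0\},\qquad q_0\propto e^{\widehat w\cdot\phi}p_0\mathbf 1_{S_0}.$$

**Lemma 3.6 (Reweighting).** *Let $\zeta\le10^{-3}$ satisfy $\log(1/\zeta)=O(\ell)$, and let $n_1=\lceil Ck\ell/\zeta^2\rceil$. One can compute $\widehat w$ in polynomial time so that the following holds with probability at least $0.998$. For every $S'\subseteq S_0$ with $q_0(S')\ge1/2$, the distributions $q=q_0^{S'}$ and $\nu'=\nu^{S'}$ satisfy*
$$\|\sqrt q-\sqrt{\nu'}\|_2\le5\zeta,\qquad \int\min\{q,\nu\}\ge\frac18,\qquad q\le5Mp_0,\qquad \nu'\le5\nu .$$
*Rejection sampling produces a sample of $q$ from at most $5M$ draws of $p_0$ in expectation.*

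In particular, Lemma 3.4 applies to every such $q$, and (3) applies to both $q$ and $\nu'$. Lemmas 3.5 and 3.6 are proved in Appendix B.

### 3.3 Trimming the Directions of Small Variance

In a direction of very small variance, (3) allows a statistic to have heavy tails relative to its standard deviation. By Lemma 3.4(c) there are few such directions, so we can afford to remove their outliers.

**Lemma 3.7 (Trimming).** *There is a deterministic $\Gamma\ge1$, independent of $\zeta$, with $\Gamma^2=\widetilde O(\kappa\Lambda)$ and the following property. Let $2\le s=O(\ell)$. From $\widetilde O(k(\kappa/\alpha)^C)$ samples of $q_0$, with probability at least $0.998$, one finds in polynomial time a set $S'\subseteq S_0$ and a matrix $\widehat H$ such that:*

*(a) $S'$ is cut out of $S_0$ by polynomially many explicit quadratic inequalities in $\phi$, and $q_0(S')\ge1/2$.*

*(b) With $q=q_0^{S'}$ and $\nu'=\nu^{S'}$,*
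$$\|v\cdot\phi\|_{L^p(\omega)}\le\Gamma p^d\|v\cdot\phi\|_{L^2(q)}\qquad(\omega\in\{q,\nu'\},\ v\in\mathbb R^{k+1},\ p\ge2).$$

*(c) $(1-1/s)\widehat H\preceq\mathbb E_q\phi\phi^\top\preceq(1+1/s)\widehat H$.*

The proof is in Appendix C. This step uses no truncated samples.

### 3.4 Inverting the Moment Map

A bound on the norm of the error in the geometry of $q$ would not be enough, because all of that error could lie in the least informative direction. The next lemma bounds the error in every direction.

**Lemma 3.8 (Local estimation).** *There are absolute constants $s_0,C$ such that the following holds. Let $q$ and $\nu'=e^{v^*\cdot\psi}q$ be probability densities, where $\psi$ takes values in $\mathbb R^{k+1}$. Let $s\ge s_0$ be an integer, let $1\le G\le2^s$, and put $\rho=1/(s^2G)$. Suppose that*

1. *$\|\mathbb E_q\psi\psi^\top-I\|\le1/s$;*
2. *$\|v\cdot\psi\|_{L^{4s^2}}\le G\|v\|$ for all $v$, under both $q$ and $\nu'$;*
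3. *$\|\sqrt q-\sqrt{\nu'}\|_2\le\rho/6$.*

*Let $n_2$ be a multiple of $s$ with $s(k+1)/\rho^2\le n_2\le4^s$. From $2n_2$ samples of each of $q$ and $\nu'$, one can compute in time $\mathrm{poly}(k,4^s)$ an estimate $\widehat v$ with*
$$\mathbb E(\widehat v-v^*)(\widehat v-v^*)^\top\preceq\frac C{n_2}I.$$

The estimator and the proof are in Appendix D.

### 3.5 Analysis of the Algorithm

Set
$$s=\lceil C_2\ell\rceil,\qquad G=2\Gamma(4s^2)^d,\qquad \rho=\frac1{s^2G},\qquad \zeta=\frac\rho{30}.$$
Let $n_2$ be the least multiple of $s$ that is at least $C_1R/\epsilon^2+s(k+1)/\rho^2$. The constant $C_1$ is fixed below, independently of $C_2$. Since $\Gamma$ and $R/\epsilon^2$ are at most $e^{C\ell}$, a large enough $C_2$ ensures $s\ge s_0$, $G\le2^s$, $n_2\le4^s$ and $\zeta\le10^{-3}$.

**Algorithm 1.** Each step uses fresh samples.

1. *Fit.* Compute $\overline T$ and $\theta_0$ as in Lemma 3.5.
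2. *Reweight.* Compute $\widehat w$ as in Lemma 3.6.
3. *Trim.* Compute $S'$ and $\widehat H$ as in Lemma 3.7.
4. *Invert.* Apply Lemma 3.8 to $q=q_0^{S'}$, $\nu'=\nu^{S'}$ and $\psi=\widehat H^{-1/2}\phi$.
5. Return $\widehat\theta=\theta_0+\Pi(\widehat w+\widehat H^{-1/2}\widehat v)$.

*Proof of Theorem 3.1.* **Accuracy.** Condition on the success of Steps 1–3. On $S'$, the ratio $\nu'/q$ is proportional to $e^{(w^*-\widehat w)\cdot\phi}$. The first coordinate of $\phi$ is constant, so this ratio equals $e^{v^*\cdot\psi}$ for a vector $v^*$ with
$$\theta^*=\theta_0+\Pi(\widehat w+\widehat H^{-1/2}v^*).$$
Conditions 1 and 2 of Lemma 3.8 follow from Lemma 3.7, and condition 3 follows from Lemma 3.6.

Let $H=\mathbb E_q\phi\phi^\top$. Block inversion gives $\Pi H^{-1}\Pi^\top=\mathrm{Cov}_q(T)^{-1}$, and we have $\widehat H^{-1}\preceq2H^{-1}$. Lemmas 3.8 and 3.4(b) therefore give
$$\mathbb E\|\widehat\theta-\theta^*\|^2\le\frac C{n_2}\mathrm{tr}\big(\Pi\widehat H^{-1}\Pi^\top\big)\le\frac C{n_2}\mathrm{tr}\big(\mathrm{Cov}_q(T)^{-1}\big)\le\frac{CR}{n_2}.$$
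For $C_1$ large, Markov's inequality bounds the probability that $\|\widehat\theta-\theta^*\|\ge\epsilon$ by $0.002$.

**Resources.** We have $\rho^{-2}=\widetilde O(\kappa\Lambda)$. A sample of $\nu'$ costs at most five truncated samples in expectation. So the expected number of truncated samples is at most
$$n_0+n_1+10n_2\le CR/\epsilon^2+\widetilde O(\kappa k\Lambda).$$
The expected number of queries is at most $CM(n_1+n_2)+\widetilde O(k(\kappa/\alpha)^C)$. All computations take polynomial time, since $4^s=e^{O(\ell)}$.

We stop the algorithm if any step exceeds a large constant multiple of its budget. By Markov's inequality this adds at most $0.002$ to the failure probability, and it makes the resource bounds deterministic. The total failure probability is at most $5\cdot0.002=0.01$. ∎

**Remark.** The number of sampler calls is bounded by a fixed polynomial. By coupling, a sampler with sufficiently small inverse-polynomial total variation error also suffices, after adjusting constants.

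### 3.6 The Matching Lower Bound

*Proof of Theorem 3.2.* We use one family for each term of $R$. The sample space consists of the points $(x,y)\in[-1,1]\times[-1,1]^k$, and $h(x,y)=\exp(-2d^2(x^2+\|y\|^2))$. Each family has $j$ special statistics and an exponent $a$. For $i>j$ we set $T_i=y_i$.

| Family | $j$ | $a$ | $T_i$ for $i\le j$ |
|---|---|---|---|
| I | $1$ | $d$ | $x^a$ |
| II | $\min\{k,\lfloor\beta^2\rfloor\}$ | $d-1$ | $x^ay_i$ |
| III | $k$ | $\min\{1,d-1\}$ | $x^ay_i$ |

**The assumptions hold.** A3 is immediate. Let $\|\theta\|\le2/\beta\le2$, and consider the Hessian of $\theta\cdot T$ in $(x,y)$. Its $yy$ block is zero and its $xy$ block has norm at most $2d$. In absolute value, its $xx$ entry is at most $2d^2$ in family I, at most $d^2\sqrt j\|\theta\|\le2d^2$ in family II, and zero in family III. So the Hessian has norm at most $4d^2$. The Hessian of $-\log h$ is $4d^2I$, which proves A2.

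Family I consists of product measures whose factors are within constant factors of uniform, so it satisfies A1.

In families II and III, the $y_i$ are independent given $x$. Each is a tilt, of size at most $|\theta_i|$, of a fixed symmetric law on $[-1,1]$. Its conditional variance thus lies in $[c,1]$, and its conditional mean is at most $|\theta_i|$ in absolute value. The normalizing factor of this tilt lies in $[1,e^{\theta_i^2/2}]$. Hence the marginal density of $x$ is within constant factors of uniform. For a unit vector $u$, it follows that
$$c\le\mathbb E\,\mathrm{Var}(u\cdot T\mid x)\le1,\qquad \mathrm{Var}\big(\mathbb E[u\cdot T\mid x]\big)\le\|\theta\|^2\le4.$$
This proves A1 with constants depending only on $d$.

**Testing.** Let $S=\{|x|\le C\alpha\}$, with $C$ large enough that $p_\theta(S)\ge\alpha$ on $\Theta$. On $S$ we have $|T_i|\le(C\alpha)^a$ for $i\le j$.

We use Assouad's argument. Put $\delta=4\epsilon/\sqrt j$. Choose the first $j$ coordinates of $\theta^*$ independently and uniformly from $\{\pm\delta\}$, and set the rest to zero. Then $\|\theta^*\|=4\epsilon\le1/\beta$.

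The Hessian of the truncated log-partition function is the truncated covariance of $T$. So flipping one sign changes the truncated law by at most $2\delta^2(C\alpha)^{2a}$ in Kullback–Leibler divergence. Suppose that $2n\delta^2(C\alpha)^{2a}\le1/2$. By Pinsker's inequality, any estimator using $n$ samples then gets each sign wrong with probability at least $1/4$.

On the other hand, error less than $\epsilon$ allows at most $\epsilon^2/\delta^2=j/16$ wrong signs. A successful estimator therefore has at most $j/16+j/100<j/4$ wrong signs in expectation. This contradiction shows that $n\ge cj\alpha^{-2a}/\epsilon^2$. Finally, $b\le C\beta^2$, so $j\alpha^{-2a}\ge cR$ for one of the three families. ∎

## 4 Discussion

Theorems 3.1 and 3.2 give the minimax sample complexity for the class of [15] at each fixed degree. The lower bound is a worst case over families, and a particular family may be easier.

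Three questions remain. We have not optimized the number of membership queries. We do not know whether the logarithms in the additive term are needed. For $d\ge3$, we have no matching lower bound in general when $\epsilon$ is much larger than both $1/\beta$ and $k^{-1/2}$.

## A Proof of the Small-Ball Inequality

### A.1 Reduction to Bounded Dimension

The next lemma is a version of the localization theorem of [6]. We give the proof because we need to preserve the condition on tilts.

**Lemma A.1.** *Let $\mathcal K\subset\mathbb R^m$ be compact and convex, let $Z$ be closed, and let $f:\mathcal K\to\mathbb R^p$ be continuous. Let $\mathcal M$ be the set of probability measures $\pi$ on $\mathcal K$ such that $\int f\,d\pi=0$ and $e^{u\cdot P}\pi$ is log-concave for all $\|u\|\le b^{-1/2}$. If $\mathcal M$ is nonempty, then $\pi(Z)$ is maximized over $\mathcal M$ by a measure whose support has affine dimension at most $p$.*

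*Proof.* The set $\mathcal M$ is weakly compact and $\pi\mapsto\pi(Z)$ is upper semicontinuous. So the maximizers form a nonempty compact set. Choose a maximizer $\pi$ whose mean $x_0$ has the largest norm.

Suppose its support has dimension $N>p$. For a unit vector $v$ parallel to the support, integrate $f$ against $\pi$ over the halfspace $\{v\cdot(x-x_0)>0\}$. This defines a continuous odd map from $S^{N-1}$ to $\mathbb R^p$. By the Borsuk–Ulam theorem, it vanishes at some $v$.

Conditioning $\pi$ on the two corresponding halfspaces gives two members of $\mathcal M$. The measure $\pi$ is a proper convex combination of them, so both are maximizers. Their means are distinct, so one has norm larger than $\|x_0\|$. This is a contradiction. ∎

### A.2 A Sublevel Estimate in Bounded Dimension

Let $N\le C$. For a polynomial $F$ on $\mathbb R^N$ of degree at most $d$, let $\|F\|_*$ be its $L^2$ norm on the unit ball. This norm is rotation invariant and equivalent to the norm of the coefficient vector.

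**Lemma A.2.** *Let $d\ge2$, and let $V$ be a $(d+2)$-dimensional space of such polynomials. Then the set*
$$Z=\{x\in B(0,1):\ |F(x)|\le t\|F\|_*\text{ for all }F\in V\}$$
*has volume at most $Ct^{1/(d-1)}$.*

*Proof.* We may assume $t\le1$. Define
$$g(x)=\max\{|\partial_v^iF(x)|:\ F\in V,\ \|F\|_*=1,\ \|v\|=1,\ 0\le i\le d-1\}.$$
Each function in this maximum is bounded by $C$ and is $C$-Lipschitz on $B(0,2)$. By polarization, every partial derivative of order at most $d-1$ of a unit $F\in V$ is at most $Cg(x)$ in absolute value.

*Claim.* For $0<a\le C$, the set $\{x\in B(0,1):g(x)\le a\}$ can be covered by at most $Ca^{3-N}$ balls of radius $a$.

To prove the claim, fix an orthonormal basis of $V$ and list all partial derivatives of order $d-1$ of its members. They form an affine map $x\mapsto Yx+y$, with $\|Yx+y\|\le Cg(x)$. Let $c_0$ be a small constant.

If $Y$ has three singular values that are at least $c_0$, then the set lies in a box with three sides of length $Ca/c_0$ and all other sides of length 2. The claim follows.

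Otherwise, choose orthonormal coordinates so that $\|Yv\|\le c_0\|v\|$ for every $v$ orthogonal to the first two axes. (This is vacuous if $N\le2$.) For a unit $F\in V$, every degree-$d$ monomial that involves a variable other than $x_1,x_2$ then has coefficient at most $Cc_0$. There are at most $d+1$ remaining monomials of degree $d$, so some unit $F\in V$ contains none of them. Taylor expansion of this $F$ at any $x\in B(0,1)$ gives
$$1=\|F\|_*\le C(g(x)+c_0).$$
For small $c_0$ we get $g\ge c$ on the ball. The set is then empty for $a<c$, and the claim is trivial for $a\ge c$. This proves the claim.

The part of $Z$ where $g\le4t$ has volume at most $Ct^3$. Split the rest into shells $\{a<g\le2a\}$, where $a=4t,8t,\dots$ and $a\le C$. By the claim, each shell is covered by $Ca^{3-N}$ balls of radius $ca$ centered in the shell.

For one such ball, take $F,v,i$ attaining $g$ at its center. If $c$ is small, then $|\partial_v^iF|\ge a/2$ on the whole ball. If $i=0$, the ball misses $Z$. If $i\ge1$, apply Fact 2.3 on lines parallel to $v$. It shows that the ball meets $Z$ in volume at most
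$$Ca^{N-1}(t/a)^{1/i}\le Ca^{N-1}(t/a)^{1/(d-1)}.$$
The shell thus contributes at most $Ca^{2-1/(d-1)}t^{1/(d-1)}$. The exponent of $a$ is at least 1, so the sum over shells is at most $Ct^{1/(d-1)}$. ∎

### A.3 Proof of Theorem 3.3

We may assume $t\le c$.

**Step 1: choose $d+2$ polynomials.** Let $Q$ list the coordinates of $P$ in a uniformly random orthonormal frame of $d+2$ vectors. For each $x$, we have $\mathbb E\|Q(x)\|^2=(d+2)\|P(x)\|^2/j$. By Markov's inequality and Fubini's theorem, for some frame the closed set
$$Z=\big\{\|P\|\le t\sqrt j,\ \ \|Q\|\le t\sqrt{2(d+2)}\big\}$$
satisfies $\mu(Z)\ge\frac12\mu(\|P\|\le t\sqrt j)$. Fix this frame. Then $\mathbb E_\mu QQ^\top\succeq I$ and $\mathbb E_\mu\|P\|^2\ge j$.

**Step 2: localize.** Condition $\mu$ on a ball so large that $\mu(Z)$ and these two moment bounds lose at most a factor 2. Apply Lemma A.1, fixing the expectations of $\|P\|^2$ and of the entries of $QQ^\top$. The number of constraints depends only on $d$. We obtain a measure $\pi$, with support of dimension $N\le C$, that satisfies the condition on tilts and
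$$\pi(Z)\ge\mu(Z)/2,\qquad \mathbb E_\pi QQ^\top\succeq I/2,\qquad \mathbb E_\pi\|P\|^2\ge j/2.$$
The second inequality rules out $N=0$.

Restrict $P$, $Q$ and $Z$ to the affine hull of the support, and choose coordinates in which $\pi$ is isotropic. Write $e^{-W}$ for its density. Cover $\mathbb R^N$ by unit balls $B(z,1)$ centered on a fixed lattice. By Fact 2.2(a), the density is at most $Ce^{-c\|z\|}$ on $B(z,1)$.

**Step 3: the outer region.** The coordinates of $Q$ span a space $V$ of dimension $d+2$. For $F=u\cdot Q\in V$,
$$\|u\|\le\sqrt2\|F\|_{L^2(\pi)}\le C\|F\|_*\le C(1+\|z\|)^d\,\|F(z+\cdot)\|_*.$$
On $Z$ we have $|F|\le Ct\|u\|$. Lemma A.2, applied to the translate of $V$, gives
$$\mathrm{vol}(Z\cap B(z,1))\le C\big((1+\|z\|)^dt\big)^{1/(d-1)}.$$
Summing against the density bound, we get for every $\rho\ge0$
$$\pi(Z\cap\{\|x\|\ge\rho\})\le Ce^{-c\rho}\,t^{1/(d-1)}.\tag{4}$$

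Put $\delta=\sqrt{b/j}$ and $\rho=c'\delta^{-1/d}$, where $c'$ is a small constant. If $\rho<1$, then (4) at radius zero already proves the theorem. This covers $b=\infty$. So assume $\rho\ge1$, which implies $\delta\le(c')^d$.

**Step 4: the inner region.** Since $\mathbb E_\pi\|P\|^2\ge j/2$, some monomial of $P$ has a coefficient vector of norm at least $c_1\sqrt j$. Let $u$ be the direction of this vector, and put $F=u\cdot P/\sqrt j$. Then $F$ has a coefficient of size at least $c_1$, and $|F|\le t$ on $Z$.

By the condition on tilts, both $W+F/\delta$ and $W-F/\delta$ are convex. So whenever $x\pm y\in B(0,c)$, Fact 2.2(a) gives
$$|F(x+y)+F(x-y)-2F(x)|\le\delta\big(W(x+y)+W(x-y)-2W(x)\big)\le C\delta.$$
The supremum of the left side is a norm on polynomials of degree at most $d$ modulo affine functions. Hence every coefficient of $F$ of degree at least 2 is at most $C\delta$. For small $c'$, the large coefficient must therefore belong to the affine part.

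For $\|x\|\le\rho$, the nonlinear part of $F$ has size at most $C\delta\rho^d$, and its gradient has norm at most $C\delta\rho^{d-1}$. Consequently
$$c_1\le|F(0)|+\|\nabla F(0)\|\le|F(x)|+(1+\|x\|)\|\nabla F(x)\|+C\delta\rho^d.$$
Here $\delta\rho^d=(c')^d$. For small $c'$ and $t$, we conclude that $\|\nabla F(x)\|\ge c/(1+\|x\|)$ on $Z\cap B(0,\rho)$.

Thus at each point of $Z\cap B(0,\rho)\cap B(z,1)$, some partial derivative of $F$ has size at least $c/(1+\|z\|)$. By Fact 2.3 along coordinate lines, this set has volume at most $Ct(1+\|z\|)$. Summing against the density bound gives $\pi(Z\cap B(0,\rho))\le Ct$. Together with (4) and $\rho=c'(j/b)^{1/(2d)}$, this proves the theorem. ∎

## B Proofs for the Reference Distribution

### B.1 Proof of Lemma 3.5

Let $\pi\in\{\mu,p_0\}$, and let $\omega\le5M\pi$ be a probability measure. By A1 and (1),
$$\|u\cdot(T-\mathbb E_\pi T)\|_{L^p(\omega)}\le C\sqrt\kappa\,(p\ell)^d\|u\|.\tag{5}$$
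Put $\eta=\mathbb E_\nu T$. Since $\nu\le M\mu$, inequality (5) gives $\mathrm{tr}\,\mathrm{Cov}_\nu(T)\le Ck\kappa\ell^{2d}$. Hence $\|\overline T-\eta\|\le1/2$ with probability at least $0.999$.

The function $A(\theta)-\theta\cdot\overline T$ is 1-strongly convex and $\kappa$-smooth on $\Theta$. A draw $z\sim p_\theta$ gives the unbiased gradient $T(z)-\overline T$, whose variance is at most $k\kappa$. At the starting point the gradient has norm at most $\kappa D+C\sqrt\kappa\ell^d$, and the square of this bounds the initial gap. Projected stochastic gradient methods [7] therefore find $\theta_0$ with probability $0.999$, in time polynomial in $k,\kappa,\ell$ and $\log(2+D)$. They use no further data and no queries.

Let $f(\theta)=A(\theta)-\theta\cdot\eta$, and let $\theta^\circ$ minimize $f$ over $\Theta$. By strong convexity, the gap $g=f(\theta_0)-f(\theta^\circ)$ satisfies
$$g\le\tfrac14+\tfrac12\|\theta_0-\theta^\circ\|\le\tfrac14+\tfrac12\sqrt{2g},$$
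so $g\le1$. Next, for every $\theta\in\Theta$,
$$0\le\mathrm{KL}(\nu\|p_\theta)=f(\theta)-f(\theta^*)+\log(1/\mu(S)).$$
At $\theta_0$, this gives $\mathrm{KL}(\nu\|p_0)\le1+\log(1/\alpha)$. At $\theta^\circ$, it gives $f(\theta^*)-f(\theta^\circ)\le\log(1/\alpha)$. Strong convexity now yields $\|\theta^*-\theta_0\|\le C\sqrt\ell$.

The first coordinate of $w^*$ equals
$$\mathrm{KL}(\nu\|p_0)-\log M-(\theta^*-\theta_0)\cdot(\eta-\overline T).$$
Hence $\|w^*\|\le C\ell$.

The negative part of $\log(\nu/p_0)$ is at most $p_0/\nu$, so its $\nu$-expectation is at most 1. The positive part thus has expectation at most $2+\log(1/\alpha)\le\frac12\log(M/4)$. Markov's inequality completes (a).

For (b), condition $\nu$ on $\{w^*\cdot\phi\le-\log4\}$. The resulting measure is at most $2M\mu$ and also at most $2Mp_0$. By (5), its mean of $T$ is within $C\sqrt\kappa\ell^d$ of both $\mathbb E_\mu T$ and $\mathbb E_{p_0}T$. Also $\eta$ is within this distance of $\mathbb E_\mu T$. So both $\mathbb E_\mu T$ and $\mathbb E_{p_0}T$ are within $C\sqrt\kappa\ell^d$ of $\overline T$, and (3) follows from (5). ∎

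### B.2 Proof of Lemma 3.6

The Lipschitz constant of $\mathcal L$ is at most the sum of $\|\phi\|$ over the sample points. By (3), this sum is at most $e^{C\ell}$ with probability $0.999$. Minimize $\mathcal L$ over $B(0,C\ell)$ to additive error 1 by the subgradient method, and round the result to a fixed grid of mesh $e^{-C'\ell}$. This gives a point $\widehat w$, in a fixed set of $e^{Ck\ell}$ points, with $\mathcal L(\widehat w)\le\mathcal L(w^*)+2$.

Let $\chi=\nu+Mp_0\mathbf 1_S$. Write $\sigma_w=\sin^2\vartheta_w$, where $\vartheta_w(x)$ is an acute angle. Then
$$\nu=\sin^2\vartheta_{w^*}\,\chi,\qquad Mp_0\mathbf 1_S=\cos^2\vartheta_{w^*}\,\chi.$$
Put $\mathcal D(w)=\int(1-\cos(\vartheta_w-\vartheta_{w^*}))\,d\chi$. For fixed $w$, independence and $1+x\le e^x$ give
$$\mathbb E\,e^{-(\mathcal L(w)-\mathcal L(w^*))/2}\le\exp\Big(n_1\int(\sin\vartheta_w\sin\vartheta_{w^*}+\cos\vartheta_w\cos\vartheta_{w^*}-1)\,d\chi\Big)=e^{-n_1\mathcal D(w)}.$$
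By Markov's inequality and a union bound over the grid, with probability $0.999$,
$$\mathcal D(\widehat w)\le Ck\ell/n_1\le c\zeta^2.$$
The constant $c$ can be made as small as we wish.

On $\{w^*\cdot\phi\le-\log4\}\cap(S\setminus S_0)$ we have $\sigma_{w^*}\le1/5$ and $\sigma_{\widehat w}>1/2$. This set therefore has $\nu$-mass at most $C\mathcal D(\widehat w)$. Lemma 3.5(a) gives $\nu(S_0)\ge0.49$.

Let $\omega=Me^{\widehat w\cdot\phi}p_0\mathbf 1_{S_0}$, so that $\omega\le Mp_0$ and $q_0\propto\omega$. On $S_0$ we have $\cos^2\vartheta_{\widehat w}\ge1/2$ and $\omega=\tan^2\vartheta_{\widehat w}\cos^2\vartheta_{w^*}\,\chi$. Thus
$$\int_{S_0}(\sqrt\nu-\sqrt\omega)^2=\int_{S_0}\frac{\sin^2(\vartheta_{w^*}-\vartheta_{\widehat w})}{\cos^2\vartheta_{\widehat w}}\,d\chi\le4\mathcal D(\widehat w)\le\zeta^2.$$
By Cauchy–Schwarz, $\int_{S_0}|\nu-\omega|\le0.01$. So $0.48\le\omega(S_0)\le1.01$.

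If $q_0(S')\ge1/2$, then $\omega(S')\ge0.24$ and $\nu(S')\ge0.23$. This gives $q\le5Mp_0$, $\nu'\le5\nu$, and $\int\min\{q,\nu\}\ge0.23/1.01>1/8$. Normalizing $\sqrt\omega$ and $\sqrt\nu$ in $L^2(S')$ gives
$$\|\sqrt q-\sqrt{\nu'}\|_2\le2\zeta/\sqrt{0.24}\le5\zeta.$$
To sample from $q$, draw $z\sim p_0$ and accept it with probability $e^{\widehat w\cdot\phi(z)}\mathbf 1_{S'}(z)$. The acceptance rate is $\omega(S')/M\ge1/(5M)$. ∎

## C Proof of Lemma 3.7

We construct sets $S_0\supseteq S_1\supseteq\cdots$ and write $H_t=\mathbb E_{q_0}[\mathbf 1_{S_t}\phi\phi^\top]$.

**Estimating the matrices.** Suppose $q_0(S_t)\ge1/2$, and let $q_t=q_0^{S_t}$. For $v=(v_0,v')$,
$$2v^\top H_tv\ge\big(v_0+v'\cdot\mathbb E_{q_t}(T-\overline T)\big)^2+v'^\top\mathrm{Cov}_{q_t}(T)\,v'.$$
By (3), the mean appearing here has norm at most $CK$. So Lemma 3.4(a) gives $H_t\succeq c\alpha^{2d}K^{-2}I$. By Lemma 3.4(c) and interlacing, at most $r$ eigenvalues of $H_t$ are below $2\tau$.

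By (3), the $L^p(q_0)$ norm of $\|H_t^{-1/2}\phi\|$ is at most $C\sqrt kK^2\alpha^{-d}p^d$. Taking $p$ logarithmic in the sample size bounds the expected maximum in Fact 2.4. Put $\delta=1/(3r)$, and note that $r=\widetilde O(\alpha^{-2(d-1)})$. By Fact 2.4 and Markov's inequality, $\widetilde O(k(\kappa/\alpha)^C)$ fresh samples of $q_0$ give an estimate with
$$e^{-\delta}H_t\preceq\widehat H_t\preceq e^\delta H_t,$$
except with probability $c/(r\ell)$. We will use $O(r\ell)$ such estimates, so we may assume that they all succeed. The same argument, applied to the final set, gives the matrix $\widehat H$ in (c).

**The potential.** For a positive definite matrix $H$, let
$$\Psi(H)=\sum_i\log_+\frac\tau{\lambda_i(H)}=\max_E\big(-\log\det(H|_E/\tau)\big).$$
The maximum is over subspaces $E$, and $H|_E$ is the restriction of the quadratic form. The equality follows from interlacing. Write $\Psi_t=\Psi(\widehat H_t)$. By the eigenvalue bounds above, there is an integer $J=\lceil Cr\ell\rceil\ge r$ such that $0\le\Psi_t\le J$ whenever $q_0(S_t)\ge1/2$.

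**The procedure.** In round $t=0,1,\dots$, let $U$ be the span of the unit eigenvectors $u_i$ of $\widehat H_t$ with eigenvalues $\lambda_i<\tau$. Then $\dim U\le r$. Put
$$g_t=\sum_{\lambda_i<\tau}\frac{(u_i\cdot\phi)^2}{\lambda_i},\qquad S_{t+1}=S_t\cap\{g_t\le16J\}.$$
Estimate $H_{t+1}$. If $\Psi_{t+1}\le\Psi_t+1$, stop and return $S'=S_{t+1}$.

**Little mass is removed.** We show by induction that $q_0(S_t)\ge3/4$ in every round. Suppose this holds through round $t$. Each earlier round increased the potential by more than 1, so $t\le J$.

Let $\Delta_t=q_0(S_t\setminus S_{t+1})$. We have $\mathbb E_{q_0}[\mathbf 1_{S_t}g_t]\le e^\delta\dim U\le2r$, so $\Delta_t\le1/8$. Hence $q_0(S_{t+1})\ge1/2$, and the bounds above apply to $H_{t+1}$.

Let $X$ be the matrix of $\widehat H_{t+1}|_U$ in the basis $u_i/\sqrt{\lambda_i}$. Then
$$X\preceq e^{2\delta}I,\qquad \mathrm{tr}\,X\le e^\delta\big(e^\delta\dim U-16J\Delta_t\big).$$
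Since $(e^{2\delta}-1)r\le1$, we get $\log\det X\le\mathrm{tr}(X-I)\le1-16J\Delta_t$. Taking $E=U$ in the definition of $\Psi_{t+1}$ gives
$$\Psi_{t+1}\ge\Psi_t-\log\det X\ge\Psi_t+16J\Delta_t-1.\tag{6}$$
Summing over the rounds gives $16J\sum_{i\le t}\Delta_i\le J+t+1\le3J$. This completes the induction and proves (a).

**The moment bound.** In the last round, (6) gives $\det X\ge e^{-1}$. Since $X\preceq e^{2\delta}I$ and $e^{2\delta r}\le e$, it follows that $\det X\le e$ and $X\succeq e^{-2}I$.

Write $v=u+z$ with $u\in U$ and $z\perp U$. If $z\ne0$, take $E=U+\mathbb Rz$. The Schur complement formula gives
$$\det(\widehat H_{t+1}|_E)\le\det(\widehat H_{t+1}|_U)\,\frac{v^\top\widehat H_{t+1}v}{\|z\|^2}.$$
Therefore
$$\Psi_t+1\ge\Psi_{t+1}\ge\Psi_t-1-\log\frac{v^\top\widehat H_{t+1}v}{\tau\|z\|^2},$$
and so $\|z\|\le C\tau^{-1/2}\|v\cdot\phi\|_{L^2(q)}$. By (3), for $\omega\in\{q,\nu'\}$,
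$$\|z\cdot\phi\|_{L^p(\omega)}\le CK\tau^{-1/2}p^d\,\|v\cdot\phi\|_{L^2(q)}.$$
At every point of $S'$, Cauchy–Schwarz and $X\succeq e^{-2}I$ give
$$|u\cdot\phi|\le\big(16J\,u^\top\widehat H_tu\big)^{1/2}\le C\sqrt J\,\|u\cdot\phi\|_{L^2(q)}\le C\sqrt J\big(\|v\cdot\phi\|_{L^2(q)}+\|z\cdot\phi\|_{L^2(q)}\big).$$
These two bounds prove (b) with $\Gamma=CK\sqrt{J/\tau}$. Finally, $\Gamma^2=\widetilde O(\kappa r/\tau)=\widetilde O(\kappa\Lambda)$. ∎

## D Proof of Lemma 3.8

All constants in this appendix are absolute, and $s_0$ is taken sufficiently large.

**Products of statistics.** Let $u,v_1,\dots,v_l$ be unit vectors, with $l\le s$. Put $1/a=1/2-1/(4s)$. Under $q$, interpolation gives
$$\|u\cdot\psi\|_{L^a}\le\|u\cdot\psi\|_{L^2}^{1-1/s}\|u\cdot\psi\|_{L^4}^{1/s}\le\sqrt2\,G^{1/s}\le3.$$
Hölder's inequality and condition 2 then give
$$\Big\|(u\cdot\psi)\prod_{i\le l}(v_i\cdot\psi)\Big\|_{L^2(q)}\le3G^l.\tag{7}$$

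**The target is small.** Let $f=v^*\cdot\psi$. Suppose that $\|v^*\|>\rho$, and put $\widetilde f=\rho f/\|v^*\|$. By condition 1 and (7),
$$\mathbb E_q\min\{f^2,1\}\ge\mathbb E_q(\widetilde f^2-\widetilde f^4)\ge\rho^2/2-9G^2\rho^4\ge\rho^2/4.$$
Since $(e^{f/2}-1)^2\ge\min\{f^2,1\}/7$, this contradicts condition 3. So $\|v^*\|\le\rho$.

Splitting according to whether $|f|\le1$, we also get, for unit $u$,
$$\mathbb E_{\nu'}(u\cdot\psi)^2\le e\,\mathbb E_q(u\cdot\psi)^2+\mathbb E_{\nu'}\big[(u\cdot\psi)^2|f|^s\big]\le2e+G^2(G\rho)^s\le C.\tag{8}$$

**A fixed-point equation.** Define a vector $\Phi_0$ and multilinear maps $\Phi_1,\dots,\Phi_s$ by
$$\Phi_0=\mathbb E_{\nu'}\psi-\mathbb E_q\psi,\qquad \Phi_1[v]=v-\mathbb E_q[\psi\,(v\cdot\psi)],$$
$$\Phi_l[v_1,\dots,v_l]=-\frac1{l!}\,\mathbb E_q\Big[\psi\prod_{i\le l}(v_i\cdot\psi)\Big]\qquad(2\le l\le s).$$
Let $\Phi(v)=\sum_{l=0}^s\Phi_l[v,\dots,v]$. We have $\|\Phi_1\|\le1/s$. For $l\ge2$, Cauchy–Schwarz and (7) give $\|\Phi_l\|\le5G^{l-1}/l!$. On $B(0,s\rho)$, the Lipschitz constant of $\Phi$ is therefore at most
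$$1/s+5(e^{1/s}-1)\le1/2.$$

By construction, $\Phi(v^*)-v^*=\mathbb E_q[\psi\,(e^f-\sum_{l\le s}f^l/l!)]$. The Taylor remainder is at most $|f|^{s+1}(1+e^f)$ in absolute value. Applying Hölder's inequality under both $q$ and $\nu'$ gives
$$\|\Phi(v^*)-v^*\|\le2G(G\rho)^{s+1}\le4^{-s}\rho.\tag{9}$$
In particular, $\|\Phi_0\|=\|\Phi(0)\|\le\|\Phi(v^*)\|+\rho/2\le2\rho$.

**The estimator.** Consider ordered rooted trees in which every vertex has at most $s$ children. The *value* of a tree is defined recursively: if the root has $l$ children, apply $\Phi_l$ to the values of their subtrees. A single vertex has value $\Phi_0$.

Use $n_2$ samples of each distribution to estimate $\Phi_0$ by empirical means. Divide the other $n_2$ samples of each into $s$ equal batches. For each tree with $2\le j\le s$ vertices, number its vertices $1,\dots,j$ in a fixed way. Compute its *empirical value* by replacing the expectations at vertex $i$ with averages over batch $i$.

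Let $\widehat v$ be the sum of the estimate of $\Phi_0$ and all these empirical values. There are at most $4^j$ trees with $j$ vertices, so this takes time $\mathrm{poly}(k,4^s)$. Within one tree the batches are distinct. By multilinearity, each empirical value is therefore an unbiased estimate of the value of its tree.

**One vertex.** For a random vector $W\in\mathbb R^{k+1}$, define
$$[\![W]\!]=\|\mathbb EW\|+\rho\sqrt{n_2/s}\;\|\mathrm{Cov}\,W\|^{1/2}.$$
This quantity satisfies the triangle inequality, with no independence required. Since $\rho^2n_2/s\ge k+1$, we have $\mathbb E\|W\|^2\le[\![W]\!]^2$.

Let $\widehat\Phi_l$ be the empirical version of $\Phi_l$ on one batch. Let $W_1,\dots,W_l$ be independent of one another and of that batch, and put $W=\widehat\Phi_l[W_1,\dots,W_l]$. Then $\|\mathbb EW\|\le\|\Phi_l\|\prod_i\|\mathbb EW_i\|$.

Fix a unit vector $u$. By (7), and also (8) when $l=0$,
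$$\mathbb E\,\mathrm{Var}(u\cdot W\mid W_1,\dots,W_l)\le\frac{CG^{2l}}{n_2/s}\prod_i\mathbb E\|W_i\|^2.$$
By the Efron–Stein inequality, the conditional mean satisfies
$$\mathrm{Var}\big(u\cdot\Phi_l[W_1,\dots,W_l]\big)\le\|\Phi_l\|^2\sum_i\|\mathrm{Cov}\,W_i\|\prod_{i'\ne i}\mathbb E\|W_{i'}\|^2.$$
Combining these three bounds gives
$$[\![W]\!]\le\Big((1+\sqrt l)\|\Phi_l\|+C\rho G^l\Big)\prod_i[\![W_i]\!]\le\frac{C_0}s(s\rho)^{1-l}\prod_i[\![W_i]\!]\tag{10}$$
for an absolute constant $C_0$. To check the last step, recall that $s\rho=1/(sG)$. The first factor in the middle expression is at most $C\rho$ for $l=0$, at most $C/s$ for $l=1$, and at most $CG^{l-1}$ for $l\ge2$.

**Summing over trees.** In a tree with $j$ vertices, the numbers $1-l$ sum to 1 over the vertices. By (10), its empirical value $W$ satisfies
$$[\![W]\!]\le(C_0/s)^j\,s\rho.$$
The same bound holds for the norm of the exact value of a tree of any size $j$, because $\|\Phi_l\|\le(C_0/s)(s\rho)^{1-l}$. Take $s_0\ge16C_0$.

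*Variance.* Let $W$ be the sum of the empirical values of the trees with $2\le j\le s$ vertices. Then
$$[\![W]\!]\le s\rho\sum_{j\ge2}(4C_0/s)^j\le C\rho/s,$$
so $\|\mathrm{Cov}\,W\|\le C/(sn_2)$. By condition 1 and (8), the estimate of $\Phi_0$ has covariance at most $(C/n_2)I$. Thus $\mathrm{Cov}\,\widehat v\preceq(C/n_2)I$.

*Bias.* The sum $\overline v$ of the exact values of all trees converges absolutely, and $\|\overline v\|\le s\rho$. Grouping the trees by the number of children of the root shows that $\overline v=\Phi(\overline v)$. Since $\Phi$ is $1/2$-Lipschitz on $B(0,s\rho)$, inequality (9) gives $\|\overline v-v^*\|\le2\cdot4^{-s}$.

The trees with more than $s$ vertices contribute at most $4^{-s}$ to $\overline v$, and the values of the others sum to $\mathbb E\widehat v$. Hence
$$\|\mathbb E\widehat v-v^*\|\le3\cdot4^{-s}\le3/\sqrt{n_2}.$$
The variance and bias bounds together prove the lemma. ∎
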